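# Online Functional Principal Component Analysis under Unknown Dependent Designs on Multidimensional Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal rates for functional principal component analysis of sparse, randomly located data are known when each subject's locations are independent. We study streams whose design is unknown, may be dependent within subjects, and may change in response to earlier data. We require only that, given the past, the law of a subject's pair of locations dominates a known multiple of the uniform law. Consider centered sub-Gaussian fields on $[0,1]^d$ with a $\beta$-Hölder covariance of unrestricted rank, two noisy measurements per subject, and a separated target eigenvalue. The minimax rate for the eigenfunction is $n^{-\beta/(2\beta+d)}$ for every $\beta$ and $d$, so the $2d$-dimensional domain of the covariance costs nothing. The minimax rate for the eigenvalue is $n^{-1/2}+n^{-\beta(\beta+d)/\{d(2\beta+d)\}}$, up to a logarithm when $\beta=d/\sqrt2$. Root-$n$ estimation is therefore possible above $d/\sqrt2$ and impossible below it. The eigenvalue exponent is unchanged for independent Gaussian subjects whose locations have uniform marginals. Both rates are attained by an online rule that accepts or rejects each subject from the locations alone, without estimating the design.

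## 1 Introduction

Functional principal component analysis (FPCA) summarizes a random field by the leading eigenfunctions of its covariance, called functional principal components (FPCs). Nanshan, Zhang and Cao (2025) developed an online method for sparsely observed fields on a $d$-dimensional domain. They aim to learn the FPCs without suffering the curse of dimensionality of a covariance in $2d$ variables. They prove that their algorithm approaches stationarity, and they leave convergence to the true FPCs open.

Their applications show what a statistical theory has to accommodate. One concerns air quality stations that report intermittently over four decades. The other concerns transplant recipients with incomplete follow-up. In such streams, being observed at one location changes the chance of being observed at another, and the pattern may drift or react to earlier findings. The distribution of location pairs is then a second unknown object in $2d$ variables, and it need not be smooth.

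The literature offers two main approaches. The first smooths the covariance and then diagonalizes it (Yao, Müller and Wang, 2005). For $d=1$, Hall, Müller and Wang (2006) showed that this yields eigenfunctions at the univariate nonparametric rate and eigenvalues at the root-$n$ rate. Zhou, Wei and Yao (2022) and Yan and Yao (2026) treat components of growing index, Chang and Hu (2026) obtain sharp eigenvalue rates, and Terada and Yara (2026) study covariance estimation on multidimensional domains. The second approach fits a reduced-rank model directly (James, Hastie and Sugar, 2000; Paul and Peng, 2009; He, Huang and He, 2024).

The random-design FPCA rates in these papers assume independent locations, and neither approach extends readily. Local smoothing corrects for an unknown design by fitting within each window of the product domain. When $d>2\beta$, the bandwidth needed for the FPCs produces more windows than subjects. A reduced-rank fit, in turn, can miss the FPCs when the true rank is larger (Proposition 1).

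We obtain three results. They assume a Hölder covariance, a separated eigenvalue, light tails, and a design whose conditional pair density is bounded below.

First, we construct an online thinning rule. It makes the accepted location pairs behave spectrally like independent uniform pairs, simultaneously at all resolutions with at most $n^{1-\delta}$ cells, for any fixed $\delta>0$.

Second, we show that the accepted subjects determine the FPCs at the $d$-dimensional minimax rate, for every $\beta$ and $d$. Positive semidefiniteness of the covariance is essential. For general symmetric Hölder kernels the conclusion is false when $d>2\beta$.

Third, we determine the minimax rate for eigenvalues with two measurements per subject, up to a logarithm at the threshold $\beta=d/\sqrt2$. Here dependence has a price. For example, with $\beta=2$ and $d=3$ the optimal rate is $n^{-10/21}$, although independent uniform locations allow $n^{-1/2}$.

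Several ingredients have precedents. Cheng and Ge (2018) reweight a semi-random sampling graph in batch matrix completion, and Heiman, Schechtman and Shraibman (2014) combine spectral expansion with factorization norms. Our potential is a version of the barriers of Batson, Spielman and Srivastava (2012) and Allen-Zhu, Liao and Orecchia (2015). Related ideas are online thinning (Dwivedi et al., 2019), coupling with adaptive adversaries (Haghtalab, Roughgarden and Shetty, 2021) and balancing weights (Hirshberg and Wager, 2021). The extra spectral decay of smooth positive kernels is classical (Kühn, 1987), and Belhakem (2026) uses positivity to control interactions between Haar levels under independent sampling. Our lower bound perturbs the design and the signal together, as in Robins et al. (2009), and matches moments, as in Wu and Yang (2019). The new difficulty in it is that a covariance must remain positive semidefinite, so a perturbation in one region leaves traces in others.

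Section 2 describes the model and Section 3 the algorithm. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. All proofs are in the supplementary materials that follow.

## 2 Multidimensional FPCA under Dependent Sampling

### 2.1 FPCs and Spline Spaces

Let $\mathcal T=[0,1]^d$. Subject $i=1,\dots,n$ supplies $y_{ij}=X_i(t_{ij})+\varepsilon_{ij}$ at $m_i\ge2$ locations. The fields are centered and have covariance $\gamma$. The associated operator $\Gamma$ on $L^2(\mathcal T)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. The target is $(\lambda_r,\phi_r)$ for a fixed $r$. We write $\|\cdot\|$ for $L^2$ and operator norms, and measure the error of a unit vector $\hat\phi$ by
$$\operatorname{dist}(\hat\phi,\phi_r)=\min_\pm\|\hat\phi\pm\phi_r\|.$$

For $J\in\mathcal D=\{1,2^d,2^{2d},\dots\}$, partition $\mathcal T$ into $J$ equal cubes, assigning each boundary point to one cube so that the partitions are nested. Fix an integer $k_0$. Let $S_J$ be the space of functions that are polynomials of coordinate degree at most $k_0$ on each cube. Define $S_J^+$ in the same way with degree $2k_0$, so that it contains all products of two elements of $S_J$.

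Let $e_J(t)$ and $e_J^+(t)$ be vectors of orthonormal basis functions for these spaces, and let $\Pi_J$ be the orthogonal projection onto $S_J$. Put
$$H_J(s,t)=\tfrac12\{e_J(s)e_J(t)^\top+e_J(t)e_J(s)^\top\},$$
and define $H_J^+$ from $e_J^+$ likewise.

### 2.2 Sequential Designs

We use two measurements from each subject and write
$$x_i=(s_i,t_i)=(t_{i1},t_{i2}),\qquad Y_i=y_{i1}y_{i2}.$$
The measurements may first be put in random order. Let $\mathcal F_{i-1}$ contain everything observed before subject $i$. The conditional law of $x_i$ given $\mathcal F_{i-1}$ is unknown. It can depend on earlier responses and can have a singular part. We will only require it to dominate $c_0$ times Lebesgue measure on $\mathcal T^2$.

A reduced-rank likelihood is attractive here because it never refers to the design. However, it need not target the FPCs. Consider the population criterion of Nanshan et al. (2025),
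$$\mathbb E\{\operatorname{tr}(\Sigma^{-1}yy^\top)+\log|\Sigma|\}+\text{roughness penalty},$$
where $\Sigma$ is the model covariance of the response vector $y$.

**Proposition 1.** *Let $m_i=2$ with independent uniform locations and independent errors of constant variance. Let $\gamma(s,t)=\lambda_1+\lambda_2\psi(s)\psi(t)$, where $\lambda_1>\lambda_2>0$ and $\psi(t)=\sqrt2\cos(\pi t^{(1)})$ depends on the first coordinate. Fit one component in a spline space that contains the constants and is not orthogonal to $\psi^2-1$, with any nonnegative quadratic penalty vanishing on constants. Then $\phi_1\equiv1$ is not a stationary point, for any positive values of the fitted eigenvalue and noise variance.*

We therefore leave the rank unrestricted and correct the design instead.

## 3 Online Spectral Thinning

If the design were known, rejection sampling would produce uniform pairs at rate $c_0$. Our rule imitates the spectral properties of that sample. For decisions $a_i\in\{0,1\}$, define the discrepancy matrices
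$$M_{J,i}=\sum_{l\le i}\{a_lH_J^+(x_l)-c_0\bar H_J^+\},\qquad \bar H_J^+=\int_{\mathcal T^2}H_J^+(x)\,dx .$$
Fix $\delta\in(0,1)$ and set
$$\mathcal J=\{J\in\mathcal D:J\le n^{1-\delta}\},\quad q=\lceil2/\delta\rceil,\quad N_J=\dim S_J^+,\quad\tau_J=(3qnN_J)^{1/2}.$$
For a symmetric $N\times N$ matrix $A$, a smooth upper bound on its largest eigenvalue is
$$\Phi(A)=\min_{z>\lambda_{\max}(A)}\Big\{z+\frac1{qN}\operatorname{tr}(zI-A)^{-q}\Big\}.\tag{1}$$
We combine all resolutions in the potential
$$\Psi_i=\Big[1+\sum_{J\in\mathcal J}\sum_\pm\big\{\Phi(\pm M_{J,i}/\tau_J)-2-i/n\big\}_+^2\Big]^{1/2}.\tag{2}$$

> **Algorithm 1: Online FPCA by spectral thinning**
>
> **Input:** $n$, $c_0$, $k_0$, $\delta$, and a resolution $p\in\mathcal J$.
>
> **Initialize:** $M_{J,0}=0$ for $J\in\mathcal J$, and $\hat\Gamma=0$.
>
> **For** $i=1,\dots,n$:
> 1. Read $x_i$ and evaluate (2) for $a_i=0$ and for $a_i=1$.
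> 2. Keep the decision with the smaller value, rejecting on ties, and update the $M_{J,i}$.
> 3. If $a_i=1$, add $Y_iH_p(x_i)/(c_0n)$ to $\hat\Gamma$.
>
> **Output:** the $r$th largest eigenvalue $\hat\lambda_r$ of $\hat\Gamma$ and its unit eigenfunction $\hat\phi_r\in S_p$.

Decisions are final, and the responses of rejected subjects are never read. The online order also matters statistically. If later locations depend on earlier responses, weights computed from the completed design can be correlated with the noise. Here $a_i$ is fixed before $Y_i$ is seen.

Each step needs $O(\log n)$ symmetric eigenvalue computations and scalar convex minimizations. The matrices have dimension up to order $n^{1-\delta}$, so the method does not have the small memory of stochastic gradient descent.

## 4 Convergence Analysis

Write
$$b=\frac\beta d,\qquad\alpha=\frac{b(1+b)}{1+2b}=\frac{\beta(\beta+d)}{d(2\beta+d)}.$$
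Then $\alpha<1/2$ exactly when $\beta<d/\sqrt2$. The $C^\beta$ norm bounds all derivatives up to order $\lceil\beta\rceil-1$, together with the Hölder seminorms of order $\beta-\lceil\beta\rceil+1$ of the highest ones.

**Assumption 1.** For a known $c_0>0$, almost surely $\mathbb P(x_i\in U\mid\mathcal F_{i-1})\ge c_0|U|$ for all $i$ and all Borel sets $U\subset\mathcal T^2$.

**Assumption 2.** $\mathbb E(Y_i\mid\mathcal F_{i-1},x_i)=\gamma(x_i)$ and $\mathbb E(e^{|Y_i|/L}\mid\mathcal F_{i-1},x_i)\le2$.

**Assumption 3.** $\|\gamma\|_{C^\beta(\mathcal T^2)}\le L$ and $\min(\lambda_{r-1}-\lambda_r,\lambda_r-\lambda_{r+1})\ge g>0$, where $\lambda_0=\infty$.

Assumption 1 is a coverage condition. It imposes no upper bound, smoothness or stationarity on the design. Assumption 2 holds when the new field and its errors are centered, uniformly sub-Gaussian, and independent of each other, of the past and of $x_i$. It does not cover visits triggered by the current subject's own values. Constants in $\lesssim$ depend only on $d,\beta,L,g,r,c_0,k_0,\delta$, and all rate statements are for sufficiently large $n$.

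Let $\nu$ place mass $1/(2c_0n)$ at both $(s_i,t_i)$ and $(t_i,s_i)$ for each accepted subject. Let $\mu$ be $\nu$ minus Lebesgue measure. Let $\Lambda$ be the smallest number such that
$$\Big|\int u(s)v(t)\,d\mu\Big|\le\Lambda\sqrt{J/n}\,\|u\|\|v\|\qquad\text{for all }J\in\mathcal J,\ u,v\in S_J^+ .\tag{3}$$

**Theorem 1.** *Under Assumption 1, $\mathbb Ee^{\Lambda/C}\le C$ for a constant $C$ depending only on $d,k_0,\delta,c_0$.*

Inequality (3) is informative even when $J^2\gg n$, so that almost all cells of $\mathcal T^2$ are empty. It leads to the following rates. Define
$$\rho_n=\begin{cases}n^{-\alpha},&\beta<d/\sqrt2,\\ n^{-1/2}\log n,&\beta=d/\sqrt2,\\ n^{-1/2},&\beta>d/\sqrt2.\end{cases}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, $k_0\ge\beta$ and $\delta\le\beta/(2\beta+d)$. Let $p$ be the largest element of $\mathcal D$ not exceeding $n^{d/(2\beta+d)}$. Then*
$$\mathbb E\operatorname{dist}^2(\hat\phi_r,\phi_r)\lesssim n^{-2\beta/(2\beta+d)},\qquad\mathbb E(\hat\lambda_r-\lambda_r)^2\lesssim\rho_n^2 .$$
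*The second bound also holds if $p$ is the largest element of $\mathcal D$ not exceeding $\sqrt n$.*

The thinning rule needs only a range for $\beta$, through $k_0$ and $\delta$. With $p\asymp\sqrt n$, the eigenvalue estimator therefore adapts to every $\beta$ in that range.

**Remark 1.** The exponent $\alpha$ has the following origin. The component of $\gamma$ that links resolutions $K\le J$ has a factorization of size $K^{1/2}J^{-b}$ by smoothness, and one of size $(JK)^{-b/2}$ by positivity. The two bounds agree at $K=J^{b/(1+b)}$. This component can hide between the observed pairs once $JK$ exceeds $n$, and its amplitude is then $J^{-b}\asymp n^{-\alpha}$.

**Remark 2.** For independent uniform locations, one can accept every subject and set $c_0=1$. Section S3 shows that the eigenvalue estimator is then root-$n$ consistent for all $\beta\ge d/2$.

## 5 Minimax Lower Bounds

Let $\mathcal P$ be the set of models satisfying Assumptions 1–3 with $m_i=2$, Gaussian fields and standard normal errors. For $h_0>0$, let $\mathcal P_{\rm iid}(h_0)\subset\mathcal P$ consist of the models with independent, identically distributed subjects whose pair density has uniform marginals and lies in $[1-h_0,1+h_0]$. The infima below range over all estimators, including batch estimators.

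**Theorem 3.** *Fix $c_0\in(0,1)$, and let $L$ be sufficiently large in terms of $d,\beta,r,g$. Then*
$$\inf_{\hat\phi}\sup_{\mathcal P}\mathbb E\operatorname{dist}^2(\hat\phi,\phi_r)\gtrsim n^{-2\beta/(2\beta+d)},\qquad\inf_{\hat\lambda}\sup_{\mathcal P}\mathbb E(\hat\lambda-\lambda_r)^2\gtrsim n^{-1}+n^{-2\alpha}.$$
*For every $h_0,\epsilon>0$, the first bound also holds over $\mathcal P_{\rm iid}(h_0)$, and*
$$\inf_{\hat\lambda}\sup_{\mathcal P_{\rm iid}(h_0)}\mathbb E(\hat\lambda-\lambda_r)^2\gtrsim n^{-1}+n^{-2\alpha-\epsilon},$$
*with a constant that also depends on $h_0$ and $\epsilon$.*

Theorems 2 and 3 match up to constants over $\mathcal P$, except for the logarithm for eigenvalues at $\beta=d/\sqrt2$. The last statement shows that arbitrarily weak dependence within subjects already produces the exponent $\alpha$. Table 1 gives examples.

**Table 1.** Minimax root mean squared errors over $\mathcal P$.

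| $(\beta,d)$ | Eigenfunction | Eigenvalue |
|---|---|---|
| $(2,2)$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $(2,3)$ | $n^{-2/7}$ | $n^{-10/21}$ |
| $(1,2)$ | $n^{-1/4}$ | $n^{-3/8}$ |
| $(1,3)$ | $n^{-1/5}$ | $n^{-4/15}$ |

Smoothness alone cannot deliver Theorem 2.

**Proposition 2.** *Suppose that pairs $(x_i,Y_i)$ are observed under Assumptions 1–3, with $c_0$ and $L$ as in Theorem 3. Allow $\gamma$ to be any symmetric kernel, with its nonnegative eigenvalues listed in decreasing order. Then the minimax value of $\mathbb E\operatorname{dist}^2(\hat\phi,\phi_r)$ is at least of order $n^{-\beta/d}$.*

This is slower than the rate in Theorem 2 whenever $d>2\beta$.

## 6 Conclusion

Under Assumptions 1–3, FPCs can be learned from a stream at the rate of a $d$-dimensional regression problem, even if the design is dependent and adaptive. Eigenvalues are more sensitive, and their root-$n$ threshold is $d/\sqrt2$.

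Several questions remain. We have not settled the logarithm at the threshold or the subpolynomial factor for identically distributed subjects. We also do not treat an unknown mean, pointwise inference, or the gain from a growing number of measurements per subject. The results are theoretical, and a practical implementation would need cheaper updates of the potential.

## SUPPLEMENTARY MATERIALS

We use standard facts about piecewise polynomials, which follow by rescaling to the unit cube and Taylor expansion:

- $|e_J(t)|^2+|e_J^+(t)|^2\lesssim J$ and $N_J\asymp J$.
- $\sup_Q|u|^2\lesssim J\int_Qu^2$ for $u\in S_J$ and each cell $Q$.
- $\|\Pi_Jf\|_\infty\lesssim\|f\|_\infty$, and $\|f-\Pi_Jf\|_\infty\lesssim J^{-b}\|f\|_{C^\beta}$ if $k_0\ge\beta$.

In Sections S1–S3, sums over resolutions run through $\mathcal D$.

### S1 Proof of Theorem 1

**Lemma S1.** *Let $z$ attain the minimum in (1), and put $R=(zI-A)^{-1}$ and $G=R^{q+1}/N$. Then $\operatorname{tr}G=1$, $\operatorname{tr}R\le N$ and $\|R\|\le N^{1/(q+1)}$. If $Z$ is symmetric and $\|R\|\|Z\|\le1/(2q)$, then*
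$$\Phi(A+Z)\le\Phi(A)+\operatorname{tr}(GZ)+3q\operatorname{tr}(GZRZ).$$

*Proof.* The first-order condition in (1) is $\operatorname{tr}R^{q+1}=N$. Together with the power mean inequality, it gives the first three claims.

Put $B=R^{1/2}ZR^{1/2}$, so that $(zI-A-Z)^{-1}=R^{1/2}(I-B)^{-1}R^{1/2}$. The Lieb–Thirring inequality states that $\operatorname{tr}(R^{1/2}CR^{1/2})^q\le\operatorname{tr}(R^qC^q)$ for positive semidefinite $R$ and $C$ (Bhatia, 1997, Section IX.2). Taylor's theorem gives $(1-x)^{-q}\le1+qx+3q^2x^2$ for $q\ge2$ and $|x|\le1/(2q)$. Hence
$$\operatorname{tr}(zI-A-Z)^{-q}\le\operatorname{tr}R^q+q\operatorname{tr}(R^{q+1}Z)+3q^2\operatorname{tr}(R^{q+1}ZRZ).$$
Using the same $z$ in the definition of $\Phi(A+Z)$ proves the claim. ∎

*Step 1: comparison with a uniform pair.* Condition on $\mathcal F_{i-1}$. By Assumption 1, the law of $x_i$ is $c_0$ times Lebesgue measure plus a nonnegative measure of mass $1-c_0$. Let $\Psi_i^0$ and $\Psi_i^1(x)$ be the potentials after rejection and acceptance. The former does not depend on $x$. Bounding their minimum by $\Psi_i^1$ on the first part of the law and by $\Psi_i^0$ on the second gives
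$$\mathbb E(e^{\Psi_i}\mid\mathcal F_{i-1})\le c_0\int e^{\Psi_i^1(x)}dx+(1-c_0)e^{\Psi_i^0}.\tag{S1}$$
The right side is the expectation, denoted $\mathbb E^*$, under a reference step. In that step $x^*=(s^*,t^*)$ is uniform and $a^*$ is an independent Bernoulli$(c_0)$ variable.

*Step 2: one resolution.* Fix $J$ and a sign, and take $R,G$ from Lemma S1 at $A=\pm M_{J,i-1}/\tau_J$. The reference increment is
$$Z=\pm\{a^*H_J^+(x^*)-c_0\bar H_J^+\}/\tau_J .$$
It has mean zero and $\|Z\|\lesssim\sqrt{J/n}$. Thus $\|R\|\|Z\|\lesssim n^{1/(q+1)-\delta/2}\to0$, and Lemma S1 applies.

The vectors $e_J^+(s^*)$ and $e_J^+(t^*)$ are independent, and each has second moment matrix $I$. Also $\operatorname{tr}(GZRZ)=\|R^{1/2}ZG^{1/2}\|_F^2$. Bounding variances by second moments, we obtain
$$\mathbb E^*\operatorname{tr}(GZRZ)\le\frac{\operatorname{tr}R\,\operatorname{tr}G}{\tau_J^2}\le\frac1{3qn},\qquad\mathbb E^*\{\operatorname{tr}(GZ)\}^2\le\frac{\operatorname{tr}G^2}{\tau_J^2}\lesssim\frac1{nJ}.$$
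Moreover $0\le3q\operatorname{tr}(GZRZ)\le3q\|R\|\|Z\|^2\le\frac32\|Z\|$. The corresponding expression in braces in (2) therefore increases by at most
$$\Delta_{J,\pm}=\operatorname{tr}(GZ)+3q\operatorname{tr}(GZRZ)-1/n,$$
where
$$\mathbb E^*\Delta_{J,\pm}\le0,\qquad|\Delta_{J,\pm}|\lesssim\sqrt{J/n},\qquad\mathbb E^*\Delta_{J,\pm}^2\lesssim\frac1n\Big(\frac1J+\sqrt{\frac Jn}\Big).$$
Summing geometric series, the vector $\Delta$ satisfies $|\Delta|^2\lesssim n^{-\delta}$ and $\mathbb E^*|\Delta|^2\lesssim1/n$.

*Step 3: all resolutions.* Let $w$ be the vector of expressions in braces at time $i-1$. We use $(x+y)_+^2\le x_+^2+2x_+y+y^2$, concavity of the square root, and $\Psi_{i-1}\ge1$. They show that the reference step increases the potential by at most
$$V=\langle w_+,\Delta\rangle/\Psi_{i-1}+|\Delta|^2/2 .$$
For large $n$, $|V|\le\frac32|\Delta|\le1$. Hence $\mathbb E^*e^V\le1+\mathbb E^*V+\mathbb E^*V^2\le1+C/n$.

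Since $\Phi(0)=1+1/q$, we have $\Psi_0=1$. Iterating (S1) gives $\mathbb Ee^{\Psi_n}\le e^{1+C}$. Finally, $\Phi\ge\lambda_{\max}$ implies
$$\Lambda=\max_{J\in\mathcal J}\frac{\|M_{J,n}\|}{c_0\sqrt{nJ}}\lesssim3+\Psi_n .\qquad∎$$

### S2 The Bias Left by Thinning

Let $D_1=\Pi_1$ and $D_J=\Pi_J-\Pi_{J/2^d}$, and put $\gamma_{J,K}=(D_J\otimes D_K)\gamma$.

**Lemma S2.** *For $K\le J$ there are finite vectors $U,V$ of functions in $S_J$ such that $\gamma_{J,K}(s,t)=U(s)^\top V(t)$ and*
$$\sup|U|\,\sup|V|\lesssim\min\{K^{1/2}J^{-b},\,(JK)^{-b/2}\}.$$

*Proof.* Apply the approximation bound in the first variable and the boundedness of $D_K$ in the second. This gives $\|\gamma_{J,K}\|_\infty\lesssim J^{-b}$.

For the first factorization, take $V=e_K$ and let $U(s)$ be the coefficient vector of $\gamma_{J,K}(s,\cdot)$. Then $|U|\lesssim J^{-b}$ by Parseval's identity, and $|V|\lesssim K^{1/2}$.

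For the second, the coefficient matrix of $(\Pi_J\otimes\Pi_J)\gamma$ is positive semidefinite. This kernel therefore equals $F(s)^\top F(t)$ for a vector $F$ of functions in $S_J$. Take $U=D_JF$ and $V=D_KF$. Then $|U(s)|^2=\gamma_{J,J}(s,s)\lesssim J^{-b}$ and $|V(t)|^2=\gamma_{K,K}(t,t)\lesssim K^{-b}$. ∎

The two bounds cross at $K=J^{b/(1+b)}$. Consequently
$$\sum_{K\le J}\min\{K^{1/2}J^{-b},(JK)^{-b/2}\}\lesssim J^{-\kappa},\qquad\kappa=b-\frac b{2(1+b)}.\tag{S2}$$
Here $0<\kappa<b$, and $\kappa-1/2$ has the sign of $b-1/\sqrt2$.

Let $J_*$ be the largest element of $\mathcal D$ not exceeding $n^{(1+b)/(1+2b)}$. The condition on $\delta$ gives $J_*\in\mathcal J$. Since $J_*^{-b}\asymp n^{-1/2}J_*^{1/2-\kappa}\asymp n^{-\alpha}$,
$$J_*^{-b}+n^{-1/2}\sum_{J\le J_*}J^{1/2-\kappa}\lesssim\rho_n.\tag{S3}$$

**Lemma S3.** *For $P\le J_*$ in $\mathcal D$ and $u,v\in S_P$,*
$$\Big|\int\gamma(s,t)u(s)v(t)\,d\mu\Big|\lesssim(1+\Lambda)\big(\sqrt{P/n}+\rho_n\big)\|u\|\|v\| .$$

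*Proof.* Let $\|u\|=\|v\|=1$ and $K\le J\le J_*$. With $U,V$ from Lemma S2, the products $U_lu$ and $V_lv$ belong to $S^+_{J\vee P}$. By (3) and the Cauchy–Schwarz inequality,
$$\Big|\int\gamma_{J,K}\,(u\otimes v)\,d\mu\Big|\le\Lambda\sqrt{\frac{J\vee P}n}\sum_l\|U_lu\|\|V_lv\|\le\Lambda\sqrt{\frac{J\vee P}n}\,\sup|U|\sup|V| .$$
The transposed blocks obey the same bound. By (S2) and (S3), the blocks with $J,K\le J_*$ contribute $O\{\Lambda(\sqrt{P/n}+\rho_n)\}$ in total.

The remaining kernel $\gamma-(\Pi_{J_*}\otimes\Pi_{J_*})\gamma$ is uniformly $O(J_*^{-b})$. Let $\bar u,\bar v\in S_P$ be the cellwise suprema of $|u|,|v|$. They have bounded norms, so (3) gives $\int\bar u\otimes\bar v\,d\nu\lesssim1+\Lambda$. The remainder therefore contributes $O\{(1+\Lambda)J_*^{-b}\}$. ∎

### S3 Proof of Theorem 2

We first record a standard residual bound.

**Lemma S4.** *Let $\Gamma$ satisfy the gap condition in Assumption 3, and write $(\lambda,\phi)=(\lambda_r,\phi_r)$. Let $\hat\Gamma=\Gamma+\Delta$ be compact and self-adjoint with $\|\Delta\|\le g/4$. Then*
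$$\operatorname{dist}(\hat\phi_r,\phi)\le3\|\Delta\phi\|/g,\qquad|\hat\lambda_r-\lambda-\langle\phi,\Delta\phi\rangle|\le3\|\Delta\phi\|^2/g .$$

*Proof.* Put $\lambda'=\langle\phi,\hat\Gamma\phi\rangle$. Let $c_l$ be the coefficients of $\phi$ in an eigenbasis of $\hat\Gamma$, with eigenvalues $\hat\lambda_l$. Then
$$\sum_lc_l^2(\hat\lambda_l-\lambda')=0,\qquad\sum_lc_l^2(\hat\lambda_l-\lambda')^2\le\|\Delta\phi\|^2 .$$
Weyl's inequality gives $|\hat\lambda_l-\lambda'|\ge g/2$ for $l\ne r$. Hence $1-c_r^2\le4\|\Delta\phi\|^2/g^2\le1/4$ and $c_r^2|\hat\lambda_r-\lambda'|\le2\|\Delta\phi\|^2/g$. Both claims follow. ∎

Both choices of $p$ in Theorem 2 satisfy $p\le J_*$, and both $p$ and $n/p$ grow polynomially. Regard $\hat\Gamma$ as an operator that vanishes on $S_p^\perp$, and write
$$\hat\Gamma=\Pi_p\Gamma\Pi_p+\mathsf B+\mathsf E .$$
Here $\langle u,\mathsf Bv\rangle=\int\gamma\,(\Pi_pu\otimes\Pi_pv)\,d\mu$ and
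$$\mathsf E=\sum_i\zeta_iW_i,\qquad\zeta_i=Y_i-\gamma(x_i),\qquad W_i=\frac{a_iH_p(x_i)}{c_0n}.$$
Given $(\mathcal F_{i-1},x_i)$, the matrix $W_i$ is known and $\zeta_i$ is centered. Thus $\mathsf E$ is a sum of martingale differences.

*Step 1: approximation and bias.* Since $\phi=\Gamma\phi/\lambda$ and $\lambda\ge g$, we have $\|\phi\|_{C^\beta}\lesssim1$. With $w=\phi-\Pi_p\phi$,
$$\|\Pi_p\Gamma\Pi_p-\Gamma\|\lesssim p^{-b},\qquad\langle\phi,(\Pi_p\Gamma\Pi_p-\Gamma)\phi\rangle=-2\lambda\|w\|^2+\langle w,\Gamma w\rangle=O(p^{-2b}).$$
Lemma S3 gives $\|\mathsf B\|\lesssim(1+\Lambda)(\sqrt{p/n}+\rho_n)$.

For the quadratic form, expand $\Pi_p\phi=\sum_{P\le p}D_P\phi$, where $\|D_P\phi\|\lesssim P^{-b}$. Applying Lemma S3 to each pair of terms,
$$|\langle\phi,\mathsf B\phi\rangle|\lesssim(1+\Lambda)\sum_{P'\le P\le p}(PP')^{-b}\big(\sqrt{P/n}+\rho_n\big)\lesssim(1+\Lambda)\rho_n .\tag{S4}$$
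The last inequality uses $b>\kappa$ and (S3).

*Step 2: noise in the direction $\phi$.* As $\Pi_p\phi$ is uniformly bounded, $\|W_i\phi\|\lesssim\sqrt p/n$ and $|\langle\phi,W_i\phi\rangle|\lesssim1/n$. Burkholder's inequality for Hilbert-valued martingale differences states that $\mathbb E\|\sum d_i\|^4\lesssim\mathbb E(\sum\|d_i\|^2)^2$. With orthogonality of martingale differences, it yields
$$\mathbb E\|\mathsf E\phi\|^4\lesssim(p/n)^2,\qquad\mathbb E\langle\phi,\mathsf E\phi\rangle^2\lesssim1/n .$$

*Step 3: the operator norm of the noise.* At resolution $p$, let $n_{kl}$ count the accepted pairs in cell $k\times l$, using both orientations. Applying (3) to normalized cell indicators gives
$$\varrho_k:=\Big(\sum_ln_{kl}^2\Big)^{1/2}\lesssim np^{-3/2}+\Lambda\sqrt{n/p}.$$
The counts are integers, so $\sum_ln_{kl}\le\min(\sqrt p\,\varrho_k,\varrho_k^2)$. Use the first bound if $p\le\sqrt n$ and the second otherwise. Every cell of $\mathcal T$ then contains $O\{(1+\Lambda)^2n/p\}$ accepted locations. For a unit $u\in S_p$, it follows that
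$$\sum_i\|W_iu\|^2\lesssim\frac p{n^2}\sum_ia_i\{u(s_i)^2+u(t_i)^2\}\lesssim(1+\Lambda)^2\frac pn .$$

Assumption 2 and $\|W_i\|\lesssim p/n$ imply, for $\theta=\sqrt{n/p}$, that
$$\log\mathbb E(e^{\pm\theta\zeta_iW_i}\mid\mathcal F_{i-1},x_i)\preceq C\theta^2W_i^2 .$$
Under this condition, Theorem 2.3 of Tropp (2011) gives, for all $t,v>0$,
$$\mathbb P\Big(\|\mathsf E\|\ge t,\ \Big\|\sum_iW_i^2\Big\|\le v\Big)\le2\dim(S_p)\,e^{-\theta t+C\theta^2v}.$$
Take $t=g/8$ and $v=C(p/n)\log^4n$, and bound $\mathbb P(\Lambda>\log^2n)$ by Theorem 1. With Step 1, this shows that $\|\hat\Gamma-\Gamma\|\le g/4$ outside an event whose probability decays faster than every power of $n$.

That event is negligible for both risks. Indeed, $\operatorname{dist}\le2$, and $\mathbb E\|\hat\Gamma\|^4\lesssim p^4$ allows the Cauchy–Schwarz inequality to be used for the eigenvalue.

*Step 4: conclusion.* Lemma S4, Steps 1–3 and Theorem 1 give
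$$\mathbb E\operatorname{dist}^2(\hat\phi_r,\phi_r)\lesssim p^{-2b}+\frac pn+\rho_n^2,\qquad\mathbb E(\hat\lambda_r-\lambda_r)^2\lesssim\rho_n^2+\Big(p^{-2b}+\frac pn\Big)^2 .$$
For $p\asymp n^{1/(1+2b)}$, we have $p^{-2b}+p/n\asymp n^{-2b/(1+2b)}$. This dominates $\rho_n^2$, because $\min(\alpha,1/2)>b/(1+2b)$. It is also $O(\rho_n)$, because $2b/(1+2b)$ is at least $\alpha$ when $b\le1$ and at least $1/2$ when $b\ge1/2$. For $p\asymp\sqrt n$, we have $p^{-2b}+p/n\lesssim n^{-b}+n^{-1/2}\lesssim\rho_n$. ∎

*Proof of Remark 2.* With uniform pairs and $c_0=1$, accepting every subject is exactly the reference step of Section S1. The conclusion of Theorem 1 therefore holds. In place of (S4), $\langle\phi,\mathsf B\phi\rangle$ is now a centered average of bounded independent variables. With $p\asymp\sqrt n$, the eigenvalue risk is $O(n^{-1}+n^{-2b}+\rho_n^4)$. This is $O(n^{-1})$ for $b\ge1/2$, where $\alpha\ge3/8$. ∎

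### S4 Proof of Theorem 3

Let $A=[0,1/2)^d$ and $B=[1/2,1]^d$. Choose smooth orthonormal functions $\phi_1^0,\dots,\phi_{r-1}^0$ supported in $A$ with integral zero, and let $\phi_r^0\equiv1$. The base covariance is
$$\gamma_0=\sum_{l\le r}\lambda_l^0\,\phi_l^0\otimes\phi_l^0,\qquad\lambda_l^0=2(r+1-l)g .$$
Every perturbation below has $C^\beta$ norm at most one and operator norm tending to zero. Assumptions 2 and 3 therefore hold for large $L$ and $n$. We may decrease $h_0$ so that $\min\{1-h_0,(1+h_0)^{-2}\}\ge c_0$.

#### S4.1 The classical terms

Use independent uniform locations. Changing $\lambda_r^0$ by a small multiple of $n^{-1/2}$ gives a small Kullback–Leibler divergence, even if all scores are revealed. The two-point method yields the bound $n^{-1}$.

For the eigenfunction, divide $B$ into $J\asymp n^{1/(1+2b)}$ cubes. In each, place a rescaled smooth bump $w_j$ of height one and integral zero. Replace $\phi_r^0$ by
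$$1+\eta\sum_j\theta_jw_j,\qquad\theta\in\{\pm1\}^J,\quad\eta=cJ^{-b}.$$
After a normalization that does not depend on $\theta$, this is the $r$th eigenfunction. If the scores are revealed, changing one $\theta_j$ has divergence $O(n\eta^2/J)$, which is at most one for small $c$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives squared risk at least of order $\eta^2\asymp n^{-2b/(1+2b)}$. The sign ambiguity costs only a constant, since all these eigenfunctions have integral close to one.

#### S4.2 The term due to dependence

We construct two mixtures, indexed by $\omega=\pm1$, whose data are asymptotically indistinguishable and whose eigenvalues differ. Case I proves the bound over $\mathcal P$, and Case II proves the bound over $\mathcal P_{\rm iid}(h_0)$.

*Step 1: labels.* Put $L_1=1$ in Case I, and fix an integer $L_1>1/\epsilon$ in Case II. Fix an integer $L_2>(1+b)/b^2$, and let $D=L_1L_2$. We construct a finite set $\mathcal L$ and maps $f:\mathcal L\to\{\pm1\}$ and $h:\mathcal L\to[0,h_0]$ such that
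$$\bar f:=\frac1{|\mathcal L|}\sum_\ell f(\ell)>0,\qquad\sum_\ell f(\ell)P\{h(\ell)\}=0\tag{S5}$$
for every polynomial $P$ of degree at most $D$ with $P(-1)=0$.

Take an integer $Q\ge D/h_0$ and the rational numbers
$$w_k=\frac{(-1)^k\binom Dk}{1+k/Q},\qquad0\le k\le D .$$
The sum $\sum_kw_kP(k/Q)$ is a $D$th difference of the polynomial $P(x)/(1+x)$, so it vanishes. On the other hand, $\sum_kw_k=\int_0^1(1-z^{1/Q})^Ddz>0$. Multiply the $w_k$ by a positive common denominator. Then create $|w_k|$ labels with $f=\operatorname{sign}w_k$ and $h=k/Q$. This proves (S5).

*Step 2: covariances.* Let $n'$ be a large constant multiple of $n$ in Case I, and let $n'=n^{1+\epsilon}$ in Case II. Choose $d$th powers of integers
$$J\asymp(n')^{(1+b)/(1+2b)},\qquad K\asymp(n')^{b/(1+2b)},\qquad JK\ge4n/\bar f .$$
Put $\eta=cJ^{-b}$, so that $\eta\asymp K^{-1-b}\asymp(n')^{-\alpha}$.

Divide $A$ into cubes $A_1,\dots,A_K$ and $B$ into cubes $B_1,\dots,B_J$. Let $u_k$ and $v_j$ be rescaled copies of a smooth nonnegative bump of height one, supported inside one half of $A_k$ and of $B_j$, respectively. Let $\chi_k^A$ and $\chi_j^B$ equal $1$ on that half, $-1$ on the other half, and zero elsewhere.

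For an array $\boldsymbol\ell=(\ell_{jk})\in\mathcal L^{J\times K}$, add to the base field the independent Gaussian field
$$\sum_{k\le K}\sum_{\ell\in\mathcal L}\xi_{k\ell}\Big\{\omega f(\ell)\sqrt{\eta K}\,u_k+\sqrt{\eta/K}\sum_j1\{\ell_{jk}=\ell\}v_j\Big\},$$
where the $\xi_{k\ell}$ are independent standard normal variables. Its covariance is $\gamma_A+\omega\gamma_{AB}+\gamma_B$, with
$$\begin{aligned}
\gamma_A&=|\mathcal L|\,\eta K\sum_ku_k\otimes u_k,\\
\gamma_{AB}&=\eta\sum_{j,k}f(\ell_{jk})(u_k\otimes v_j+v_j\otimes u_k),\\
\gamma_B&=\frac\eta K\sum_{j,j',k}1\{\ell_{jk}=\ell_{j'k}\}\,v_j\otimes v_{j'} .
\end{aligned}$$
The bumps have disjoint supports. The $C^\beta$ norms of the three kernels are therefore $O(\eta K^{1+b})$, $O(\eta J^b)$ and $O(\eta J^b)$, and their sum is at most one for small $c$. Each kernel has operator norm $O(\eta)$, and $|\omega\gamma_{AB}+\gamma_B|\le\eta$ pointwise.

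*Step 3: designs.* Call $(A_k\times B_j)\cup(B_j\times A_k)$ the cell $(j,k)$, and write $\mathbf x=(x_1,\dots,x_n)$. We specify a joint law of $(\boldsymbol\ell,\mathbf x)$ that does not involve $\omega$. The prior is its $\boldsymbol\ell$-marginal. The design attached to $\boldsymbol\ell$ is the conditional law of $\mathbf x$. Given $(\boldsymbol\ell,\omega)$, the fields and errors are independent of $\mathbf x$.

In Case I, draw the $x_i$ independently and uniformly. Then draw the labels independently, with probabilities proportional to $1+h(\ell)$ in visited cells and uniformly in the other cells. Given $\boldsymbol\ell$ and all other pairs, the density of $x_i$ is proportional to a function with values in $[(1+h_0)^{-1},1+h_0]$. It therefore lies in $[(1+h_0)^{-2},(1+h_0)^2]$. Averaging over later pairs shows that the same bounds hold given the past, so Assumption 1 holds.

In Case II, draw the labels independently and uniformly. Then draw the $x_i$ independently from the density
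$$1+\sum_{j,k}h(\ell_{jk})(\chi_k^A\otimes\chi_j^B+\chi_j^B\otimes\chi_k^A).$$
This density has uniform marginals and lies in $[1-h_0,1+h_0]$. The posterior probability of $\ell_{jk}=\ell$ is proportional to $\{1+h(\ell)\}^{n^+}\{1-h(\ell)\}^{n^-}$, where $n^\pm$ count the visits to the parts of the cell with sign $\pm$. The probability that some cell has more than $L_1$ visits is $O\{JK(n/JK)^{L_1+1}\}=O(n^{1-\epsilon L_1})=o(1)$.

Call a cell *seen* if it contains some $x_i$ with $\gamma_{AB}(x_i)\ne0$. This property depends only on $\mathbf x$. In both cases the labels are independent given $\mathbf x$, and they are uniform in unvisited cells. Moreover, for $\mathbf x$ outside an event of probability $o(1)$,
$$\mathbb P(\ell_{jk}=\ell\mid\mathbf x)=P_{jk}\{h(\ell)\},\qquad\deg P_{jk}\le L_1,\qquad P_{jk}(-1)=0\text{ for seen cells}.\tag{S6}$$

*Step 4: few subjects are informative.* Given $(\mathbf x,\boldsymbol\ell,\omega)$, subject $i$ has response law $N(0,\Sigma_i+E_i)$. The matrix $\Sigma_i\succeq I_2$ comes from $\gamma_0+\gamma_A$ and the errors, and it depends only on $x_i$. The matrix $E_i$ comes from $\omega\gamma_{AB}+\gamma_B$ and satisfies $\|E_i\|\le2\eta$.

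Comparing quadratic forms and determinants, the density of this law is at least $1-4\eta$ times that of $N(0,\Sigma_i-2\eta I_2)$. We may therefore flag the subjects independently with probability $4\eta$. Unflagged responses are drawn from $N(0,\Sigma_i-2\eta I_2)$, and flagged responses from a residual law determined by $x_i$ and $E_i$. Revealing the flags can only help the estimator.

Form a graph on $\{1,\dots,J\}$ by joining $j$ and $j'$ when a flagged subject has one location in $B_j$ and the other in $B_{j'}$. A component with more than $L_2$ vertices contains a tree with $L_2$ edges, which come from distinct subjects. The conditional design densities are bounded, so the expected number of such trees is
$$O\{J^{L_2+1}(n\eta/J^2)^{L_2}\}=O\{J(K\eta)^{L_2}\}=O(K^{(1+b)/b-bL_2})=o(1).$$

*Step 5: exact indistinguishability.* Fix $\mathbf x$ and the flags so that (S6) holds and every component has at most $L_2$ vertices. For each component $\mathcal C$ and column $k$, record

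- the indicators $1\{\ell_{jk}=\ell_{j'k}\}$ for $j,j'\in\mathcal C$, and
- the signs $\omega f(\ell_{jk})$ of the seen cells with $j\in\mathcal C$.

These records are independent across pairs $(\mathcal C,k)$. Together they determine $E_i$ for every flagged subject. We claim that their laws do not depend on $\omega$.

Every function of one record is a linear combination of monomials
$$\prod_{(j,j')\in\mathcal E}1\{\ell_{jk}=\ell_{j'k}\}\prod_{j\in\mathcal S}\omega f(\ell_{jk}),$$
where $\mathcal E$ is a set of pairs in $\mathcal C$ and $\mathcal S\subset\mathcal C$ indexes seen cells. If $|\mathcal S|$ is even, the monomial does not involve $\omega$. If $|\mathcal S|$ is odd, its expectation factors over the connected components of $(\mathcal C,\mathcal E)$. One such component $\mathcal C'$ contains an odd number of elements of $\mathcal S$, and its factor is
$$\omega\sum_\ell f(\ell)\prod_{j\in\mathcal C'}P_{jk}\{h(\ell)\}.$$
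The polynomial $\prod_{j\in\mathcal C'}P_{jk}$ has degree at most $D$ and vanishes at $-1$. The factor is zero by (S5), which proves the claim.

The conditional law of all responses is thus the same for both values of $\omega$. Hence the two mixtures are at total variation distance $o(1)$.

*Step 6: separation.* Lemma S4, applied at $\gamma_0$, gives
$$\lambda_r=\lambda_r^0+T_0+\omega T_1+O(\eta^2),$$
where
$$T_0=\iint(\gamma_A+\gamma_B),\qquad T_1=\iint\gamma_{AB}=\frac{c_1\eta}{JK}\sum_{j,k}f(\ell_{jk})$$
for a constant $c_1>0$. Changing one label changes $T_0$ and $T_1$ by $O\{\eta/(JK)\}$. By the Efron–Stein inequality, their variances given $\mathbf x$ are $O\{\eta^2/(JK)\}$. At most $n$ cells are visited, so
$$\mathbb E(T_1\mid\mathbf x)\ge c_1\eta\Big(\bar f-\frac{2n}{JK}\Big)\ge\frac{c_1\bar f\eta}2 .\tag{S7}$$
With probability tending to one, it follows that
$$\omega\{\lambda_r-\lambda_r^0-\mathbb E(T_0\mid\mathbf x)\}\ge c_1\bar f\eta/4 .$$

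For any estimator $\hat\lambda$, the sign of $\hat\lambda-\lambda_r^0-\mathbb E(T_0\mid\mathbf x)$ is a test of $\omega$. By Step 5, its average error probability is at least $1/2-o(1)$. Thus $|\hat\lambda-\lambda_r|\ge c_1\bar f\eta/4$ with probability at least $1/2-o(1)$ under the equal mixture.

The maximal risk is therefore at least of order $\eta^2$. This is $n^{-2\alpha}$ in Case I and $n^{-2\alpha(1+\epsilon)}$ in Case II. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### S5 Proofs of the Propositions

*Proof of Proposition 1.* At the constant function, the model covariance is $\Sigma=\lambda\mathbf 1\mathbf 1^\top+\sigma^2I_2$. Its eigenvalues are $a=2\lambda+\sigma^2$ and $\sigma^2$, with eigenvectors $(1,1)^\top$ and $(1,-1)^\top$.

Let $v$ be the projection of $\psi^2-1$ onto the spline space. Then $\int v=0$, so $v$ is a tangent direction, and $\int v\psi^2=\|v\|^2>0$. The penalty has derivative zero at constants.

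Write $\mathbf v=(v(s),v(t))^\top$, and let $\Sigma_*$ be the true response covariance. Using independence of $s$ and $t$ and $\int v=\int\psi=0$, the derivative of the criterion in direction $v$ is
$$2\lambda\,\mathbb E\{\mathbf v^\top\Sigma^{-1}(\Sigma-\Sigma_*)\Sigma^{-1}\mathbf 1\}=-\frac{2\lambda\lambda_2}a\Big(\frac1a+\frac1{\sigma^2}\Big)\int v\psi^2\ne0 .\qquad∎$$

*Proof of Proposition 2.* Use the labels and design of Case I, now with $J=K\asymp\sqrt n$, $JK\ge4n/\bar f$ and $\eta=cJ^{-b}$. Take $\gamma=\gamma_0+\omega\gamma_{AB}$, and let $Y_i$ be $\gamma(x_i)$ plus independent standard normal noise. By (S5), the signs $f(\ell_{jk})$ in visited cells are independent and symmetric given $\mathbf x$. The data therefore have the same law for both values of $\omega$.

Orient $\phi_r$ so that $\int\phi_r>0$. Lemma S4 gives $\|\phi_r-1\|=O(\eta)$. The function $\chi=\sum_j\chi_j^B$ is orthogonal to every $\phi_l^0$. Hence
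$$\lambda_r\langle\chi,\phi_r\rangle=\langle\chi,\Gamma\phi_r\rangle=\omega T_1/2+O(\eta^2).$$
By (S7) and the variance bound preceding it, $\omega\langle\chi,\phi_r\rangle\gtrsim\eta$ with probability tending to one. An estimator within a small multiple of $\eta$ of $\pm\phi_r$, oriented by its integral, would reveal $\omega$. The minimax risk is therefore at least of order $\eta^2\asymp n^{-\beta/d}$. ∎
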